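# Diffusion Approximations for Thompson Sampling by Separation of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn proved that Thompson sampling, run for order $1/\gamma$ periods on arms whose means differ by order $\sqrt\gamma$, has a weak limit described by a stochastic differential equation (SDE) and by a stochastic ordinary differential equation (ODE). We give a shorter proof that treats iid and dependent rewards together. It rests on one fact: for almost every Brownian path, the stochastic ODE has exactly one solution. We prove this by separation of variables with a matrix integrating factor. The limit theorems, including the invariance principles for exponential family and bootstrap samplers, then follow by continuous mapping. The conditional mixing assumption on dependent rewards is not needed.

## 1. Introduction

Thompson sampling (TS) plays each arm of a multi-armed bandit with the posterior probability that the arm is best. When the arm means differ by order $\sqrt\gamma$ and the horizon is of order $1/\gamma$, the data never settle which arm that is. The allocation of plays then stays random as $\gamma\downarrow0$, and its limit determines the distribution of regret.

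Fan and Glynn (2021), abbreviated FG, identify this limit. Their Theorem 1 gives an SDE for iid rewards, and their Theorem 2 gives a stochastic ODE for stationary rewards. It is easy to see that the rescaled play counts nearly solve

$$U'(t)=p\bigl(U(t),B_1(U_1(t)),\dots,B_K(U_K(t))\bigr),$$

where the Brownian motion $B_k$ represents the rewards of arm $k$. The difficulty is that the right side is not Lipschitz in $U$, so the equation does not obviously determine the limit. We show that it does. Our contributions are as follows.

1) The ODE has a unique solution for almost every path of $B$, with no adaptedness requirement on competing solutions (Proposition 1).

2) FG's Theorems 1 and 2 follow from a single short argument. Its only input from the rewards is weak convergence of their partial sums to Brownian motion (Theorem 3).

3) The same argument gives FG's Theorems 4–6, on fixed priors, exponential family samplers and the bootstrap (Theorem 4).

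Section 2 describes the model. Sections 3 and 4 derive and state the results, and Section 5 proves them. Appendices A and B contain two estimates needed only for Theorem 4. Appendix C states the textbook facts we use.

### 1.1. Related Work

FG prove their two theorems separately. For the SDE, they establish tightness of four processes, verify a martingale functional central limit theorem for noise divided by $\sqrt{p_k}$, and take limits of stochastic integrals using the randomized step functions of Kurtz and Protter (1991). For the ODE, they show that limit points are non-anticipative and then convert them into SDE solutions. This uses the theory of multiparameter time changes (Kurtz 1980; Ethier and Kurtz 1986, Chapter 6) and optional sampling over directed sets.

Kuang and Wager (2024) independently obtained the SDE limit for iid rewards with bounded fourth moments, from the Stroock–Varadhan theory of Markov chain convergence. That route leaves the main work to a general theorem and does not directly cover dependent rewards.

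Our proof uses no convergence theorem for stochastic integrals, martingales or generators, and no multiparameter martingales. We keep two easy steps from earlier work. The approximate equation (8) and the passage to its limit points are the opening of FG's proof of their Theorem 2. Producing one ODE solution by time-changing the SDE appears in FG's Proposition 1 and Kuang and Wager's Theorem 3. Both steps are included below.

The new step is uniqueness. It needs a positive $C^2$ sampling function, which every algorithm in the theorems above has in the limit. The earlier methods also handle less regular functions, and we do not reprove those extensions.

**Additional Related Work**

Kurtz (2014, Example 3.8) observes that no general pathwise uniqueness result was known for time change equations with more than one Brownian motion. We know of no later result that covers the equation here. For its Poisson analog, see Ba et al. (2026).

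Uniqueness for almost every fixed noise path is the notion studied by Davie (2007). Comparing an arbitrary solution with a well-behaved strong solution is in the spirit of Shaposhnikov (2016), and removing an irregular term by a change of coordinates is in the spirit of Zvonkin (1974). Expansion (14) is a controlled path expansion in the sense of Gubinelli (2004), though we use no rough path theory. Estimates like Lemma 2 are known (see Friz and Victoir 2005), and we prove it by the exponential martingale method of McKean (1969).

## 2. Model and Preliminaries

**Bandit Problems and Reward Feedback**

For each $\gamma>0$, arm $k\in[K]$ has rewards $X_k^\gamma(1),X_k^\gamma(2),\dots$ with mean $\mu_k^\gamma=\mu_*+\sqrt\gamma\,d_k^\gamma$, where $d_k^\gamma\to d_k$. Let $I_k^\gamma(j)$ indicate that arm $k$ is played in period $j$, and let $Y^\gamma(j)$ be the reward received. The algorithm's internal randomization is independent of the rewards.

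In the *random table* model, playing arm $k$ in period $j$ yields $X_k^\gamma(j)$. In the *reward stack* model, the $i$th play of arm $k$ yields $X_k^\gamma(i)$.

**Key Processes**

Given constants $\sigma_k>0$, define

$$Z_k^\gamma(t)=\frac{\sqrt\gamma}{\sigma_k}\sum_{i\le t/\gamma}\bigl(X_k^\gamma(i)-\mu_k^\gamma\bigr),\tag{1}$$

$$U_k^\gamma(t)=\gamma\sum_{j\le t/\gamma}I_k^\gamma(j),\qquad S_k^\gamma(t)=\frac{\sqrt\gamma}{\sigma_k}\sum_{j\le t/\gamma}I_k^\gamma(j)\bigl(Y^\gamma(j)-\mu_k^\gamma\bigr).\tag{2}$$

In the stack model $S^\gamma=Z^\gamma\circ U^\gamma$, where composition is coordinatewise. Let $\pi^\gamma(t)$ be the vector of probabilities for the next arm, given the history of the first $\lfloor t/\gamma\rfloor$ periods. The regret satisfies

$$\sqrt\gamma\,\mathrm{Reg}^\gamma(\lfloor t/\gamma\rfloor)=\sum_k\Delta_k^\gamma U_k^\gamma(t),\qquad \Delta_k^\gamma:=\max_l d_l^\gamma-d_k^\gamma\to\Delta_k.$$

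**Function Spaces**

We write $\Rightarrow$ for weak convergence in the Skorohod space on $[0,\infty)$. All our limits are continuous, and Skorohod convergence to a continuous path is locally uniform convergence.

Let $\mathcal C$ be the space of continuous paths in $\mathbb R^K$. Let $\mathcal L\subset\mathcal C$ consist of the paths $v$ with $v(0)=0$, non-decreasing coordinates and $\sum_kv_k(t)=t$. These coordinates are 1-Lipschitz, so $\mathcal L$ is compact.

Throughout, $B$ and $W$ are standard $K$-dimensional Brownian motions, and $\mathcal N,\mathcal N_1,\dots,\mathcal N_K$ are independent standard Gaussians with distribution function $\Phi$.

**Small Gap Regime**

FG work under one of the following assumptions. In both, the arms are independent.

**Assumption 1 (IID Rewards).** The rewards of arm $k$ are iid, their variance tends to $\sigma_k^2$, and $\sup_\gamma\mathbb E|X_k^\gamma(1)|^{2+\alpha}<\infty$ for some $\alpha>0$.

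**Assumption 2 (Stationary Rewards).** The rewards of arm $k$ are stationary, and the family $Z_k^\gamma$ is tight. For all $f\in C_0(\mathbb R)$, $u\in[0,\infty)^K$ and $h>0$,

$$\mathbb E\bigl[f(Z_k^\gamma(u_k+h))\bigm|X_l^\gamma(i),\ i\le u_l/\gamma,\ l\in[K]\bigr]-T_hf(Z_k^\gamma(u_k))\to0\quad\text{in }L^1,\tag{3}$$

where $T_hf(x)=\mathbb Ef(x+\sqrt h\,\mathcal N)$.

We use the following consequence, noted by FG and proved in Section 5.1.

**Lemma 1.** *Under either assumption,*

$$Z^\gamma\Rightarrow B.\tag{4}$$

## 3. Derivations of Diffusion Approximations

### 3.1. SDE and Stochastic ODE Approximations

For $m\in\mathbb R^K$ and $r\in(0,\infty)^K$, put

$$P_k(m,r)=\mathbb P\Bigl(k=\arg\max_l\,(m_l+r_l\mathcal N_l)\Bigr)=\mathbb E\prod_{l\ne k}\Phi\Bigl(\frac{m_k-m_l+r_k\mathcal N}{r_l}\Bigr).\tag{5}$$

This function is positive, and differentiating under the expectation shows that it is smooth.

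The *Gaussian Thompson sampler with concentrated priors* uses independent $N(\mu_*,\gamma/b)$ priors and a Gaussian likelihood of variance $c_*^2$, where $b,c_*>0$. Define $p(u,s)=P(m,r)$ with

$$m_l=\frac{\sigma_ls_l+d_lu_l}{u_l+bc_*^2},\qquad r_l=\frac{c_*}{\sqrt{u_l+bc_*^2}},\tag{6}$$

and define $p^\gamma$ by using $d^\gamma$ in place of $d$. With that replacement, (6) gives the posterior mean and standard deviation of $(\mu_l-\mu_*)/\sqrt\gamma$ in state $(u,s)$. Hence $\pi^\gamma=p^\gamma(U^\gamma,S^\gamma)$.

Consider the stack model under (4). On $[0,T]$ we have $U_k^\gamma\le T$ and $|S_k^\gamma|\le\sup_{[0,T]}|Z_k^\gamma|$, so the state is stochastically bounded. Since $p^\gamma\to p$ uniformly on compact sets,

$$\int_0^T\bigl|\pi^\gamma(t)-p(U^\gamma(t),S^\gamma(t))\bigr|\,dt\xrightarrow{\ \mathbb P\ }0\qquad\text{for every }T.\tag{7}$$

At multiples of $\gamma$, the process $U_k^\gamma-\int_0^\cdot\pi_k^\gamma$ is a martingale whose increments have variance at most $\gamma^2/4$. By Doob's inequality, its largest absolute value up to time $T$ has second moment at most $\gamma T$. Between these times it moves by at most $\gamma$. So (7) implies

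$$U^\gamma-\int_0^\cdot p\bigl(U^\gamma(t),Z^\gamma\circ U^\gamma(t)\bigr)\,dt\Rightarrow0.\tag{8}$$

For a path $z\in\mathcal C$, we are thus led to the ODE

$$v(t)=\int_0^tp\bigl(v(y),z\circ v(y)\bigr)\,dy,\qquad t\ge0.\tag{9}$$

The *stochastic ODE* is (9) with $z=B$. The associated SDE is

$$dU_k=p_k(U,S)\,dt,\qquad dS_k=\sqrt{p_k(U,S)}\,dW_k,\qquad U(0)=S(0)=0.\tag{10}$$

For $u\in[0,\infty)^K$, let $\mathcal F_u$ be generated by the stopped paths $B_k(\cdot\wedge u_k)$ and the null sets. FG call a solution $U$ *non-anticipative* if $\{U(t)\le u\}\in\mathcal G_u$ for all $t$ and $u$, for some filtration $\mathcal G_u\supset\mathcal F_u$ under which $(B_k(u_k+\cdot))_k$ has the same conditional law as under $\mathcal F_u$. We will verify this with $\mathcal G=\mathcal F$.

**Theorem 1 (FG, Theorem 1).** *Under Assumption 1 and the random table model, the Gaussian Thompson sampler with concentrated priors satisfies $(U^\gamma,S^\gamma)\Rightarrow(U,S)$, where $(U,S)$ is the unique strong solution of (10). Moreover,*

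$$\sqrt\gamma\,\mathrm{Reg}^\gamma(\lfloor\cdot/\gamma\rfloor)\Rightarrow\sum_k\Delta_kU_k.\tag{11}$$

**Theorem 2 (FG, Theorem 2).** *Under Assumption 2 and the reward stack model, the same sampler satisfies $(U^\gamma,Z^\gamma\circ U^\gamma)\Rightarrow(U,B\circ U)$. Here $U$ is a non-anticipative weak solution of the stochastic ODE, and such solutions are unique in distribution. Moreover, (11) holds.*

### 3.2. Approximations for General Sampling Functions

**Definition 1.** A map $p$ from $[0,\infty)^K\times\mathbb R^K$ to the strictly positive probability vectors is *regular* if, for some $\epsilon\ge0$:

- it equals a constant $q$ where $\sum_lu_l<\epsilon$;
- elsewhere, it agrees with a $C^2$ map from $\mathbb R^{2K}$ to the strictly positive probability vectors.

Theorems 1 and 2 need only $\epsilon=0$. The function defined by (6) is regular: to extend it, replace $u_l+bc_*^2$ by a smooth positive function that agrees with it for $u_l\ge0$.

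For regular $p$, every solution of (9) lies in $\mathcal L$, so the change of formula occurs at the deterministic time $\epsilon$. In particular, (10) has a unique strong solution by (C2) in Appendix C.

**Proposition 1.** *Let $p$ be regular. The set $G$ of paths $z\in\mathcal C$ for which (9) has exactly one solution $\Gamma(z)$ is Borel and has Wiener measure one, and $\Gamma$ is continuous on $G$. The solution $\Gamma(B)$ is non-anticipative, and $(\Gamma(B),B\circ\Gamma(B))$ has the law of the solution of (10).*

The scalar equation $v'=f(z(v))$, with $f$ positive and continuous, suggests the proof. Separating variables gives $\int_0^{v(t)}dy/f(z(y))=t$, which determines $v$ however rough $z$ is. In Section 5.2 we construct a matrix that plays the role of $1/f$.

**Theorem 3.** *In the reward stack model, suppose that the rewards satisfy (4) and that the algorithm satisfies (7) for a regular $p$. Then $(U^\gamma,S^\gamma)\Rightarrow(U,B\circ U)$ with $U=\Gamma(B)$, and (11) holds.*

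## 4. Further Insights from Diffusion Approximations

### 4.1. Algorithmic Invariance Principle

Fix $\epsilon>0$ and a strictly positive probability vector $q$. Under *$\epsilon$-warm-start*, the first $\lfloor\epsilon/\gamma\rfloor$ arms are drawn independently from $q$. After that, each algorithm below draws one index per arm, independently given the history, and plays an arm with the largest index. Ties are broken arbitrarily.

(a) *Gaussian TS with fixed priors.* The index is a posterior draw under a fixed Gaussian prior and likelihood variance $c_*^2$. The rewards satisfy Assumption 1 or 2. Set $c_k=c_*$.

(b) *Exponential family TS.* The rewards satisfy Assumption 1 and come from a family $e^{\theta(\mu)x-\Lambda(\mu)}Q(dx)$ parameterized by its mean. The index is a posterior draw. The prior density is bounded, and is continuous and positive near $\mu_*$. It vanishes outside a bounded open interval $\mathcal I\ni\mu_*$ whose closure lies in the open interval of attainable means. Set $c_k=\sigma_k$, the family's standard deviation at $\mu_*$.

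(c) *Bootstrap sampler.* For an arm with $n$ observed rewards, the index is the mean of $n$ draws with replacement from them. The rewards satisfy Assumption 1. Set $c_k=\sigma_k$.

**Theorem 4 (FG, Theorems 4–6).** *Under $\epsilon$-warm-start, each of (a)–(c) satisfies the conclusions of Theorem 2 in the stack model and, under Assumption 1, those of Theorem 1 in the table model. Here $p=q$ where $\sum_lu_l<\epsilon$, and otherwise*

$$p(u,s)=P(m,r),\qquad m_l=d_l+\frac{\sigma_ls_l}{u_l},\qquad r_l=\frac{c_l}{\sqrt{u_l}}.\tag{12}$$

### 4.2. Rewards Without Conditional Mixing

Condition (4) is strictly weaker than Assumption 2, even for stationary rewards. Take iid random signs $\xi_{k,i}$ and set

$$X_k^\gamma(i)=\mu_k^\gamma+\sum_{j\ge0}3^{-j}\xi_{k,i+j}.$$

The centered partial sums differ from $\frac32\sum_{i\le n}\xi_{k,i}$ by a bounded amount, so (4) holds with $\sigma_k=3/2$, and Theorem 3 applies. But the first reward determines all later ones, so (3) fails.

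## 5. Proofs for Main Results

### 5.1. Proofs for SDE and Stochastic ODE Approximations

We use one continuity property. Suppose $(v^n,z^n)\to(v,z)\in\mathcal L\times\mathcal C$ locally uniformly, with $v^n\ge0$. Then $z^n\circ v^n\to z\circ v$ locally uniformly. For regular $p$, the integrands in (9) converge at every time except possibly $\epsilon$, so the integrals converge locally uniformly by bounded convergence.

*Proof of Theorem 3.* The linear interpolation of $U^\gamma$ lies in the compact set $\mathcal L$ and is within $\gamma$ of $U^\gamma$ in each coordinate. By (4) and Prohorov's theorem, every sequence $\gamma\downarrow0$ has a subsequence along which $(U^\gamma,Z^\gamma)\Rightarrow(V,B)$, with $V\in\mathcal L$.

The Continuous Mapping Theorem gives $(U^\gamma,S^\gamma)\Rightarrow(V,B\circ V)$. Together with (8), it also shows that $V$ solves (9) with $z=B$. By Proposition 1, $V=\Gamma(B)$ a.s., so the limit law does not depend on the subsequence. Finally, (11) follows from $\Delta_k^\gamma\to\Delta_k$. ∎

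*Proof of Theorems 1 and 2.* Under Assumption 1, in either feedback model, the next reward given the history and the chosen arm has that arm's distribution. The two models therefore give $(U^\gamma,S^\gamma)$ the same law, and we may use the stack model. Lemma 1 gives (4), and Section 3.1 gives (7). Apply Theorem 3 and Proposition 1. Every weak solution of the stochastic ODE equals $\Gamma$ of its Brownian motion, which gives uniqueness in distribution. ∎

*Proof of Lemma 1.* By independence it suffices to treat one arm. Under Assumption 1, apply Donsker's theorem (C1).

Under Assumption 2, take $0<t_1<\dots<t_n$ and $f_i\in C_0(\mathbb R)$. In $\mathbb E\prod_if_i(Z_k^\gamma(t_i))$, condition (3) lets us replace the last factor by $T_{t_n-t_{n-1}}f_n(Z_k^\gamma(t_{n-1}))$ with error $o(1)$. Since $f_{n-1}T_{t_n-t_{n-1}}f_n\in C_0(\mathbb R)$, we can repeat this down to time $0$. The limit is $\mathbb E\prod_if_i(B_k(t_i))$. Thus the finite-dimensional distributions converge, and tightness is assumed. ∎

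### 5.2. Proofs for Uniqueness

Let $\phi(h)=h\max\{1,\log(1/h)\}$, with $\phi(0)=0$. This function is increasing and satisfies

$$h\le\phi(h),\qquad\phi(Ch)\le C\phi(h)\ \text{ for }C\ge1,\qquad\int_0^1\frac{dh}{\phi(h)}=\infty.$$

In this section, $O(\cdot)$ bounds are uniform over bounded time intervals, with constants that may depend on the sample path. The next lemma is proved after the proposition.

**Lemma 2.** *Let $M$ be a continuous local martingale whose quadratic variation has locally Lipschitz paths.*

*(i) Almost surely, $|M(t')-M(t)|^2=O(\phi(|t'-t|))$.*

*(ii) If $H$ is a continuous adapted process that also obeys the bound in (i), then almost surely, for $t,t'$ in either order,*

$$\int_t^{t'}H\,dM=H(t)\bigl(M(t')-M(t)\bigr)+O\bigl(\phi(|t'-t|)\bigr).$$

*Proof of Proposition 1.*

**Step 1: One solution.** Let $(U,S)$ solve (10). The $S_k$ are continuous martingales with $\langle S_k\rangle=U_k$ and zero cross-variations. By Knight's theorem (C3), $S=B\circ U$ for some Brownian motion $B$. So $U$ solves (9) with $z=B$.

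All solutions equal $qt$ up to time $\epsilon$. In Steps 2 and 3 we consider only $t\ge\epsilon$, and identify $p$ with the $C^2$ map in Definition 1.

**Step 2: The integrating factor.** Let $J$ be the $K\times K$ matrix process, with columns $J_l$, that solves the linear equation

$$dJ_l=-H_l\,dS_l,\qquad H_l=J\,\frac{\partial_{s_l}p(U,S)}{p_l(U,S)},\qquad J(\epsilon)=\mathrm{Id}.\tag{13}$$

Here $p$ is a column vector. The equation has the form $dJ=-J\,dN$, where $dN_{kl}=(\partial_{s_l}p_k/p_l)\,dS_l$. If $dL=(dN+dN\,dN)L$ with $L(\epsilon)=\mathrm{Id}$, then Itô's product rule gives $d(JL)=0$. Hence $J$ is invertible at all times.

Lemma 2(i) applies to the entries of $S$ and $J$. Its bound passes to $H_l$, which is a $C^1$ function of $(J,U,S)$. Lemma 2(ii) then gives, almost surely,

$$J_l(t')-J_l(t)=-H_l(t)\bigl(S_l(t')-S_l(t)\bigr)+O\bigl(\phi(|t'-t|)\bigr).\tag{14}$$

**Step 3: No other solution.** Fix a sample path with the properties above. The rest of this step is deterministic.

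Suppose that $V\ne U$ also solves (9) with $z=B$. Put $\delta=V-U$ and $t_0=\inf\{t:\delta(t)\ne0\}$, so that $t_0\ge\epsilon$ and $\delta(t_0)=0$. On $[t_0,t_0+1]$, each $U_l'=p_l(U,S)$ is bounded away from zero. For $t\ge t_0$ close to $t_0$, we can therefore define

$$\tau_l=U_l^{-1}(V_l(t)),\qquad D_l=B_l(V_l(t))-B_l(U_l(t))=S_l(\tau_l)-S_l(t).$$

Suppressing the argument $t$, we have $|\tau_l-t|=O(|\delta|)$, and hence $|D|^2=O(\phi(|\delta|))$. Taylor's theorem gives

$$\delta'=p(U+\delta,S+D)-p(U,S)=\sum_l\partial_{s_l}p(U,S)\,D_l+O(\phi(|\delta|)).$$

Consequently, by the definition of $H_l$,

$$J\delta'=\sum_lH_lD_lU_l'+O(\phi(|\delta|)),\qquad|\delta'|^2=O(\phi(|\delta|)).\tag{15}$$

Now separate variables by setting

$$\Psi(t)=\sum_l\int_{U_l(t)}^{V_l(t)}J_l\bigl(U_l^{-1}(y)\bigr)\,dy.$$

The integrands are continuous, so $\Psi$ is $C^1$. By (14) and (15),

$$\begin{aligned}\Psi'&=J\delta'+\sum_l\bigl(J_l(\tau_l)-J_l(t)\bigr)V_l'\\&=\sum_lH_lD_l\,(U_l'-V_l')+O(\phi(|\delta|))\\&=O(\phi(|\delta|)),\end{aligned}$$

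where the last line uses $|D|\,|\delta'|=O(\phi(|\delta|))$.

By continuity of $J$, we have $\Psi=J(t_0)\delta+o(|\delta|)$ as $t\downarrow t_0$. Since $J(t_0)$ is invertible, $|\delta|=O(|\Psi|)$ on some interval $[t_0,t_1]$ with $t_1>t_0$. On that interval,

$$|\Psi'|\le C\phi(|\Psi|),\qquad\Psi(t_0)=0.$$

We finish with Osgood's classical argument. Put $g(t)=\int_{t_0}^t|\Psi'|$, so that $|\Psi|\le g$. For every $\eta>0$ we have $g'\le C\phi(g+\eta)$, and so

$$\int_\eta^{\eta+g(t_1)}\frac{dh}{\phi(h)}\le C(t_1-t_0).$$

Letting $\eta\downarrow0$ forces $g(t_1)=0$. Then $\delta=0$ on $[t_0,t_1]$, which contradicts the definition of $t_0$.

**Step 4: Measurability.** By Peano's theorem, (9) has a solution for every $z\in\mathcal C$, and every solution on a bounded interval extends to $[0,\infty)$. By the continuity property in Section 5.1, the pairs $(v,z)$ satisfying (9) form a closed subset of $\mathcal L\times\mathcal C$.

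Since $\mathcal L$ is a compact metric space, the set of $z$ having two solutions at distance at least $1/n$ is closed. Hence $G$ is Borel. On $G$, the map $\Gamma$ has a closed graph and takes values in a compact space, so it is continuous. Steps 1–3 show that $B\in G$ and $(U,S)=(\Gamma(B),B\circ\Gamma(B))$ almost surely.

Finally, fix $t$ and $u$. Let $A$ be the set of $z$ for which (9) has a solution on $[0,t]$ with $v(t)\le u$. This set is closed, again by compactness. Such a solution reads $z_k$ only on $[0,u_k]$, so $z\in A$ if and only if $(z_k(\cdot\wedge u_k))_k\in A$. For any Brownian motion $B$, the event $\{\Gamma(B)(t)\le u\}$ agrees with $\{B\in A\}$ up to a null set, and therefore belongs to $\mathcal F_u$. ∎

*Proof of Lemma 2.* Part (i) follows from Lévy's modulus of continuity (C4), because $M-M(0)$ is a Brownian motion evaluated at $\langle M\rangle$, by (C3).

For (ii), put $R(t,t')=\int_t^{t'}H\,dM-H(t)(M(t')-M(t))$. For fixed $a$, the process $R(a,t)$, $t\ge a$, is a local martingale with quadratic variation $Q(a,t)=\int_a^t(H-H(a))^2\,d\langle M\rangle$. Each of the two positive supermartingales

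$$\exp\bigl(\pm2^nR(a,t)-\tfrac12\,4^nQ(a,t)\bigr)$$

starts at $1$, and so ever exceeds $e^n$ with probability at most $e^{-n}$. Since $\sum_n2^ne^{-n}<\infty$, the Borel–Cantelli lemma shows that almost surely, for all large $n$, all $a\in2^{-n}\mathbb Z\cap[0,T]$ and all $t\in[a,a+2^{1-n}]$,

$$|R(a,t)|\le n2^{-n}+2^{n-1}Q(a,t)=O(n2^{-n}).$$

Here $Q(a,t)=O(n4^{-n})$ by the hypotheses on $H$ and $\langle M\rangle$.

If $t,t'\le T$ and $2^{-n-1}<|t'-t|\le2^{-n}$, then both times lie in one such interval, and

$$R(t,t')=R(a,t')-R(a,t)-\bigl(H(t)-H(a)\bigr)\bigl(M(t')-M(t)\bigr)=O(n2^{-n}).$$

This proves (ii) for small $|t'-t|$. The remaining case follows because $R$ is bounded on $[0,T]^2$. ∎

### 5.3. Proof for Algorithmic Invariance Principle

*Proof of Theorem 4.* As before, it suffices to use the stack model and verify (7) for a regular $p$. Put $\eta=\epsilon\min_kq_k/2$. In (12), replace $u_l$ by a smooth positive function that agrees with it on $[\eta,\infty)$. This makes $p$ regular. It changes no solution of (9) or (10), since these have $U_l(t)\ge2\eta$ for $t\ge\epsilon$.

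Fix $T>\epsilon$. Let $\bar X_{k,n}$ be the mean of the first $n$ rewards of arm $k$, and let $\vartheta$ be an index drawn from those data. Let $\rho^\gamma$ be the largest Kolmogorov distance, over $k$ and $\eta\le\gamma n\le T$, between the conditional law of $\sqrt n(\vartheta-\bar X_{k,n})$ and $N(0,c_k^2)$. In this range,

$$|\bar X_{k,n}-\mu_k^\gamma|\le\sqrt\gamma\,\sigma_k\,\eta^{-1}\sup_{[0,T]}|Z_k^\gamma|\xrightarrow{\ \mathbb P\ }0.\tag{16}$$

It follows that $\rho^\gamma\to0$ in probability, by Lemma 3 in cases (a) and (b), and by Lemma 4 in case (c).

The integrand in (7) vanishes before time $\epsilon-\gamma$, and the next $2\gamma$ time units contribute $O(\gamma)$. By the law of large numbers, $\min_kU_k^\gamma(\epsilon)\ge\eta$ with probability tending to one. On this event, take $t\in[\epsilon+\gamma,T]$ and write $(u,s)=(U^\gamma(t),S^\gamma(t))$ and $n_l=u_l/\gamma$. The rescaled index of arm $l$ is

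$$\frac{\vartheta_l-\mu_*}{\sqrt\gamma}=d_l^\gamma+\frac{\sigma_ls_l}{u_l}+\frac{\sqrt{n_l}\,(\vartheta_l-\bar X_{l,n_l})}{\sqrt{u_l}}.$$

The probability $\pi_k^\gamma(t)$ lies between the probabilities that index $k$ is strictly largest and weakly largest. When all indices but one are fixed, each of these events is a half-line, or is empty, in the remaining index. Replacing the $K$ index laws by their Gaussian approximations one at a time therefore changes each probability by at most $K\rho^\gamma$.

The Gaussian indices have no ties, so $|\pi_k^\gamma(t)-p_k^\gamma(u,s)|\le K\rho^\gamma$, where $p^\gamma$ is (12) with $d^\gamma$ in place of $d$. Condition (7) now follows as in Section 3.1. ∎

## Appendix A. Gaussian Approximations for Posterior Distributions

In cases (a) and (b), the log-likelihood of $n$ observations with mean $\bar x$ has derivative $n(\bar x-\mu)/w(\mu)$, where $w(\mu)$ is the model variance. In (b) this follows from $\theta'=1/w$ and $\Lambda'=\mu/w$. In (a), take $w\equiv c_*^2$ and $\mathcal I=\mathbb R$.

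In both cases, $w$ is positive, continuous and at most some $\bar w$ on $\mathcal I$, and $w(\mu_*)=c_k^2$. The next lemma is the usual Laplace approximation.

**Lemma 3.** *As $n\to\infty$ and $\bar x\to\mu_*$, the posterior law of $\sqrt n(\mu-\bar x)$ converges to $N(0,w(\mu_*))$ in total variation.*

*Proof.* Let $\nu$ be the prior density. For $\bar x\in\mathcal I$, the posterior density at $y$ is proportional to

$$\nu\Bigl(\bar x+\frac y{\sqrt n}\Bigr)\exp\Bigl(-\int_0^y\frac{h\,dh}{w(\bar x+h/\sqrt n)}\Bigr),$$

read as zero when $\bar x+y/\sqrt n\notin\mathcal I$. This is at most $\|\nu\|_\infty e^{-y^2/(2\bar w)}$, and it converges pointwise to $\nu(\mu_*)e^{-y^2/(2w(\mu_*))}$. Dominated convergence gives convergence in $L^1$. Since $\nu(\mu_*)>0$, the normalized densities converge in $L^1$ as well. ∎

## Appendix B. Gaussian Approximations for the Bootstrap

**Lemma 4.** *In case (c), $\rho^\gamma\to0$ in probability.*

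*Proof.* The squared centered rewards are uniformly integrable, so the weak law of large numbers gives

$$\gamma\sum_{i\le t/\gamma}(X_k^\gamma(i)-\mu_k^\gamma)^2\xrightarrow{\ \mathbb P\ }\sigma_k^2t.$$

By monotonicity in $t$, the convergence is uniform on $[0,T]$. With (16), this shows that the empirical variances $\hat\sigma_{k,n}^2$ tend to $\sigma_k^2$ in probability, uniformly over $\eta\le\gamma n\le T$.

By the Berry–Esseen bound (C5), the Kolmogorov distance between the bootstrap law of $\sqrt n(\vartheta-\bar X_{k,n})$ and $N(0,\hat\sigma_{k,n}^2)$ is at most

$$C\,\frac{\max_{i\le n}|X_k^\gamma(i)-\bar X_{k,n}|}{\hat\sigma_{k,n}\sqrt n}\le\frac{2C\sigma_k}{\hat\sigma_{k,n}\sqrt\eta}\,\sup_{0<t\le T}|Z_k^\gamma(t)-Z_k^\gamma(t-)|.$$

The largest jump tends to zero in probability by (4). Finally, the Kolmogorov distance between $N(0,\hat\sigma^2)$ and $N(0,\sigma_k^2)$ tends to zero as $\hat\sigma\to\sigma_k$. ∎

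## Appendix C. Standard Results

Besides Itô's formula, martingale maximal inequalities, the weak law of large numbers, and the Peano, Prohorov and Continuous Mapping theorems, we use the following facts.

**(C1) Donsker's theorem for arrays.** For each $\gamma$, let $\xi_i^\gamma$ be iid and centered, with variances tending to $1$ and uniformly bounded $(2+\alpha)$th absolute moments. Then $\sqrt\gamma\sum_{i\le\cdot/\gamma}\xi_i^\gamma$ converges weakly to standard Brownian motion (Prokhorov 1956).

**(C2) Itô equations.** An SDE with bounded, locally Lipschitz coefficients has a unique strong solution. A linear equation driven by continuous semimartingales has a solution for all time (Revuz and Yor 1999, Section IX.2).

**(C3) Knight's theorem.** Let $M_1,\dots,M_K$ be continuous local martingales that start at zero and have zero cross-variations. On an extension of the probability space, there is a standard $K$-dimensional Brownian motion $B$ with $M_k=B_k(\langle M_k\rangle)$ for all $k$ (Revuz and Yor 1999, Section V.1).

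**(C4) Lévy's modulus.** Almost surely, $|B(t')-B(t)|^2=O(\phi(|t'-t|))$ on bounded intervals (Revuz and Yor 1999, Section I.2).

**(C5) Berry–Esseen bound.** For iid centered $\xi_i$ with variance $\sigma^2>0$, the Kolmogorov distance between the law of $n^{-1/2}\sum_{i\le n}\xi_i$ and $N(0,\sigma^2)$ is at most $C\,\mathbb E|\xi_1|^3/(\sigma^3\sqrt n)$, where $C$ is universal (Feller 1971, Section XVI.5).
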